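\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newcommand\nt[1]{\overline{#1}}
\newcommand\C{\mathcal C}
\newcommand\M{\mathcal M}
\newcommand\N{\mathcal N}
\newcommand\Tr{\mathcal T}
\newcommand\St{\mathcal S}
\newcommand\remark{\medskip\noindent\textit{Remark}.\ }

\begin{document}

\begin{center}
\hrule\vskip6mm
\textbf{WHY TRANSITIVITY?\\ NEUTRAL CONSTRAINTS ON PREFERENCES\\
AND REASONING BY THE WEAKEST PREMISE}

\medskip
Claude. Autonomous unpublished manuscript
\vskip5mm\hrule
\end{center}

\begin{abstract}
Camps, Mora and Saumell obtain social choice rules by propagating collective belief along logical constraints, an argument being as strong as its weakest premise. We ask for which constraints this never draws belief from contradictory premises. For three or more options, with truncated rankings allowed as ballots, exactly three neutral constraints on complete strict preferences have this property: the void one, transitivity and strong connectivity. For any other, no rule at all can be logically closed while following the strongest arguments. This is a converse to Schulze's transitivity theorem. If the propositions `$x$ is a right choice' are added and arbitrary degrees of belief are allowed, exactly seventeen neutral constraints qualify, apart from certain one-sided ones that we do not classify. The proofs use oriented matroids and a fixed-point argument.

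\bigskip\noindent
\textbf{Classification MSC2020:} \textit{03B42, 52C40, 91B12, 91B14.}
\end{abstract}

\section{Introduction}

This article is about the scope of the approach to social choice put forward by Camps, Mora and Saumell \cite{dp,cms}. Those authors examine several logical constraints one at a time. Here we consider all neutral constraints at once.

\paragraph{1.1}
Suppose that a group accepts that preferences should be transitive. A chain of preferences from $x$ to $y$ is then an argument for preferring $x$ to $y$. Its strength can be measured by the number of people who support its weakest link. Let us prefer $x$ to $y$ when the best argument for doing so is stronger than the best argument to the contrary. Schulze \cite{schulze} proved that the resulting relation is always transitive.

Any other constraint, or \textbf{doctrine}, has its own arguments, which can be weighed in the same way. In \cite{cms} transitivity is replaced by several doctrines that are aimed at choosing rather than ranking. This produces the minimax, maximin and plurality rules, as well as some new ones.

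In general, however, one round of weighing does not give a logically closed decision. The method of \cite{dp} remedies this by iterating the procedure. The price is that chained arguments may have premises that contradict each other. A doctrine for which iteration adds nothing is called \textbf{unquestionable}. Transitivity is such a doctrine. For the other doctrines of \cite{cms}, the property is obtained only for certain propositions or certain initial values.

\paragraph{1.2}
Let us see what can go wrong. Take four options, and require only that some option be preferred to all the others. Assume that the number of voters who prefer the row option to the column one is as follows:
\begin{equation}\label{eq:example}
\begin{array}{|c|c|c|c|}
\hline a&\mathbf{24}&21&\mathbf{22}\\
\hline 23&b&\mathbf{24}&21\\
\hline 21&23&c&21\\
\hline 21&21&21&d\\ \hline
\end{array}\,.
\end{equation}
This table arises from 48 rankings, some of them truncated (see \S\,2.4). Under this doctrine, an indirect argument for preferring $x$ to $y$ consists in showing that every option other than $x$ is beaten.

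Each of the statements $a\succ b$, $b\succ c$ and $a\succ d$ has more direct support than any argument against it. Together they entail $a\succ c$, with strength 22. But $b\succ a$, $c\succ b$ and $a\succ d$ entail $c\succ a$ with the same strength, and neither side has a better argument. So three statements that withstand every objection have a consequence that does not.

The iteration reacts by withdrawing $a\succ d$, on the grounds that $a\succ c$, $c\succ b$ and $b\succ a$ entail $d\succ a$. But $a\succ c$ had been derived from $a\succ b$ and $b\succ c$, among other premises. The new objection thus rests on a contradiction.

\paragraph{1.3}
We will see that almost every alternative to transitivity has this defect. A doctrine is \textbf{neutral} when it does not depend on the names of the options. A neutral doctrine on preferences is then any non-empty union of isomorphism classes of tournaments. For seven options there are $2^{456}-1$ of them. Our results hold for every fixed number $n\ge3$ of options.

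Theorem~\ref{th:pref} says that only three of these doctrines are unquestionable: the void one, transitivity and strong connectivity. The last of them rules out every ranking. So \emph{transitivity is the only non-void neutral constraint on preferences that admits a ranking and is unquestionable}. The obstruction is not peculiar to the method of \cite{dp}. For every other neutral doctrine there are votes, made of possibly truncated rankings, for which no decision meets the three requirements of \S\,2.3.

Theorem~\ref{th:choice} deals with the full language of \cite{cms}, which includes the propositions `$x$ is a right choice'. Here we allow arbitrary initial degrees of belief. We leave aside the one-sided doctrines, where choosing nothing is always allowed and choosing everything never is, or vice versa. Exactly seventeen of the remaining neutral doctrines are unquestionable. Up to interchanging `chosen' and `not chosen', only four of them relate choice to preference. One is the combination of goodness and transitivity that is suggested at the end of \cite{cms}. Two others produce the prominence rules of that article, in a sense made precise in \S\,6. There we also prove an inclusion between winners, for complete votes, that was left open in \cite[\S\,6.4.5]{cms}.

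\paragraph{1.4}
Comparing the strongest consistent arguments for and against a proposition is the argumentative inference of Benferhat, Dubois and Prade \cite{bdp}. The closest antecedent of our results is the sufficient condition for unquestionability of \cite[Thm.\,4.8]{dp}, which is checked doctrine by doctrine in the appendix of \cite{cms}. Our question is analogous to asking which constraints are preserved by the majority rule, whose answer is the median spaces \cite{np}. It differs from the axiomatics of cycle-resolving rules, such as \cite{dhp}, in that the unknown is the rationality requirement itself.

The proof has three steps. First, we show that the minimal inconsistent sets must obey the elimination axiom of oriented matroids. Second, we deduce from neutrality that they also obey the symmetry axiom, except in the one-sided case. Third, we find all neutral oriented matroids on the propositions in question.

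Describing oriented matroids by a closure operator, which is close to unquestionability, goes back to Folkman and Lawrence \cite{fl}. Their non-symmetric relatives, with the associated contractible complexes and circuits, are studied in \cite{bck,dpw}; that theory suggested \S\,3.2 and Proposition~\ref{pr:acyclic}, although we use none of its results. Playing acyclicity against a group action is the idea of Kahn, Saks and Sturtevant \cite{kss}, who relied on Oliver~\cite{oliver}.

\section{General framework}

\paragraph{2.1}
We are given a finite set of \textbf{atoms}. A \textbf{literal} is an atom or its negation. The negation of $l$ is denoted by $\nt l$, and we write $\nt S=\{\nt l\mid l\in S\}$. A \textbf{signed set} is a set of literals that contains no pair $l,\nt l$. Its \textbf{support} is the set of atoms that occur in it. Truth assignments will be seen as signed sets with full support.

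A \textbf{doctrine} is a non-empty set of truth assignments, called its \textbf{models}. As in \cite{dp,cms}, we assume that every literal holds in some model. A set of literals is \textbf{satisfiable} when it lies in a model, and it \textbf{entails} $l$ when all the models that contain it contain~$l$. A \textbf{circuit} is a minimal unsatisfiable signed set. So circuits have at least two elements, and their negations are the prime clauses other than $l\lor\nt l$. A satisfiable set entails $l$ if and only if it contains either $l$ or $C\setminus\{\nt l\}$ for some circuit $C\ni\nt l$.

\paragraph{2.2}
A \textbf{valuation} $v$ assigns a number in $[0,1]$ to each literal. An \textbf{argument} for $l$ is a satisfiable set that entails $l$, and its \textbf{strength} is the least value of its members. The greatest strength of an argument for $l$ is therefore
\begin{equation}\label{eq:step}
v'(l)=\max\Big(v(l),\ \max_{C\ni\nt l}\ \min_{k\in C\setminus\{\nt l\}}v(k)\Big),
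\end{equation}
where $C$ runs over circuits. This is the one-step transformation of \cite{dp} for the Blake canonical form. Its iterates increase to a limit $v^*$, the \textbf{upper revised valuation}. We call the doctrine \textbf{unquestionable} when $v^*=v'$ for every~$v$.

\paragraph{2.3}
A set $J$ of literals will be called a \textbf{reasoned decision} for $v$ when it meets the following requirements:
\begin{itemize}
\item[(R1)] It contains every literal whose direct support exceeds all arguments against it: $v(l)>v'(\nt l)$ implies $l\in J$.
\item[(R2)] It contains only literals that have the stronger argument on their side: $l\in J$ implies $v'(l)>v'(\nt l)$.
\item[(R3)] It is satisfiable and it contains every literal that it entails.
\end{itemize}
For transitivity and complete ballots, (R1) asks for the defeats of Split Cycle \cite{hp}, and (R2) allows only those of Schulze's method. Nothing is assumed about how $J$ is obtained. Notice that the existence of a reasoned decision depends only on how $v$ orders the literals.

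The next fact is contained in \cite[Thm.\,3.6]{dp}.

\begin{proposition}\label{pr:reasoned}
If $v''=v'$, then $J=\{l\mid v'(l)>v'(\nt l)\}$ is a reasoned decision for~$v$.
\end{proposition}

\begin{proof}
(R1) and (R2) are clear. Since $J$ is a signed set, (R3) amounts to the following: if $C$ is a circuit, $l\in C$ and $C\setminus\{l\}\subseteq J$, then $\nt l\in J$. Let $m$ minimize $v'$ on $C\setminus\{l\}$. From $v''=v'$ we get
\[
v'(\nt l)\ \ge\ v'(m)\ >\ v'(\nt m)\ \ge\ \min_{k\in C\setminus\{m\}}v'(k).
\]
By the choice of $m$, the last minimum is attained at $k=l$.
\end{proof}

\paragraph{2.4}
Let $A$ be a set of $n\ge3$ options. The literal $p_{xy}$ says that $x$ is preferred to $y$. As in \cite{cms}, we identify $\nt p_{xy}$ with $p_{yx}$. This gives a set $P$ of $\binom n2$ atoms, whose truth assignments are the tournaments on $A$. The transitive tournaments will be called \textbf{rankings}. The set $Q$ consists of the $n$ atoms $q_x$: `$x$ is chosen'. A doctrine, or a family of signed sets, on $P$ or on $P\cup Q$ is \textbf{neutral} when it is invariant under all permutations of~$A$.

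A ballot is an ordered list of some or all of the options. Following \cite[\S\,3]{cms}, listed options are preferred to unlisted ones, and two unlisted options are not compared. The \textbf{Llull matrix} of a vote gives to $p_{xy}$ the fraction of ballots that prefer $x$ to $y$. It is \textbf{complete} when $v(p_{xy})+v(p_{yx})=1$ for all $x\ne y$. Its \textbf{path score} $s_{xy}$ is the maximum, over all paths from $x$ to $y$, of the least value of a link.

We will need a variation on McGarvey's construction \cite{mcg}.

\begin{lemma}\label{le:ballots}
Every strict ordering of the literals $p_{xy}$ is induced by some Llull matrix.
\end{lemma}

\begin{proof}
Start from a large and equal number of copies of every ranking, so that all entries are equal. Take a ballot that ends with $x\succ y$ and delete these two options from it. This takes one vote from $p_{xy}$ and changes nothing else. It suffices to do this a suitable number of times for each ordered pair.
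\end{proof}

\noindent
Table (\ref{eq:example}) is obtained in this way from two copies of every ranking.

\paragraph{2.5}
By an \textbf{elimination system} we mean a family $\C$ of non-empty signed sets, none of them contained in another, with the following property:
\begin{itemize}
\item[(E)] If $C,D\in\C$, $D\ne\nt C$, $l\in C$ and $\nt l\in D$, then $(C\cup D)\setminus\{l,\nt l\}$ contains a member of $\C$.
\end{itemize}
An \textbf{oriented matroid} is an elimination system that is closed under $C\mapsto\nt C$ and in which the support of a member $D$ lies in that of a member $C$ only if $D\in\{C,\nt C\}$. Its members are also called circuits. Here singletons are allowed, and their atoms are called \textbf{loops}. The \textbf{restriction} $\M|F$ of an oriented matroid $\M$ to a set $F$ of atoms consists of the circuits with support in $F$.

We will use the following standard facts \cite[ch.\,3]{om}, where $E$ denotes the set of all atoms.
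\begin{itemize}
\item[(O1)] In (E), given $m\in C$ with $\nt m\notin D$, the new circuit can be taken to contain $m$.
\item[(O2)] The supports of the circuits are the circuits of a matroid, to which the terms rank, basis, independent and spanning will refer. Its rank function satisfies $r(F)+r(E\setminus F)=r(E)$ if and only if no circuit meets both $F$ and $E\setminus F$.
\item[(O3)] There is a dual oriented matroid $\M^*$, with $\M^{**}=\M$ and rank function $r^*(F)=|F|+r(E\setminus F)-r(E)$. In particular, $F$ is independent in one of them if and only if $E\setminus F$ spans the other. Duality commutes with permuting and negating atoms. If $C\in\M$ and $D\in\M^*$ meet, then so do $C$ and $\nt D$.
\item[(O4)] A linear subspace $V\subseteq\mathbb R^E$ defines an oriented matroid $\M(V)$, whose circuits are the minimal sign patterns of the non-zero vectors of $V^\perp$. Its dual is $\M(V^\perp)$. The truth assignments that contain no circuit are the sign patterns of the vectors of $V$ without zero coordinates.
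\end{itemize}

\section{Elimination}

\paragraph{3.1}
We begin with a necessary condition that holds for any set of atoms.

\begin{theorem}\label{th:elim}
Assume that every strict ordering of the literals is induced by a valuation that admits a reasoned decision. Then the circuits of the doctrine form an elimination system.
\end{theorem}

\begin{proof}
Let us call $(C,D,l)$ a failure when it satisfies the hypotheses of (E) but $U=(C\cup D)\setminus\{l,\nt l\}$ contains no circuit. In this case $(D,C,\nt l)$ is also a failure. We first prove the following claim: \emph{if $(C,D,l)$ is a failure, $m\in C\setminus\{l\}$ and $\nt m\notin U$, then there is a circuit $C_1\ni l$ with $C_1\setminus\{l\}\subseteq U\setminus\{m\}$.}

Take a valuation $v$ that admits a reasoned decision $J$ and that decreases strictly from each of the following blocks to the next:
\[
C\setminus\{l,m\},\qquad U\setminus C,\qquad\{m\},\qquad\text{the literals outside }U.
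\]
Let $k\in C\setminus\{l\}$. Every circuit that contains $k$ has a literal outside $U$, so it contributes less than $v(m)$ to $v'(\nt k)$. Besides, $v(\nt k)<v(k)$: for $k\ne m$ because $\nt k\notin C$, and for $k=m$ because $\nt m\notin U$. Therefore $v'(\nt k)<v(k)$, and (R1) gives $k\in J$.

Now (R3) gives $\nt l\in J$, and (R2) gives $v'(\nt l)>v'(l)$. The circuit $D$ shows that $v'(l)\ge v(m)$. Since $v(\nt l)<v(m)$, the value $v'(\nt l)$ must come from a circuit $C_1\ni l$ whose other literals have values above $v(m)$. This proves the claim.

Suppose now that there is a failure, and take one with $|U|$ least. Since $D\ne\nt C$, some $m\in U$ has $\nt m\notin U$. By symmetry we can assume $m\in C$. We can also assume $m\notin D$. Otherwise, the claim applied to $(D,C,\nt l)$ gives a circuit $D_1\ni\nt l$ with $D_1\setminus\{\nt l\}\subseteq U\setminus\{m\}$. Since $\nt m\notin D_1$, the triple $(C,D_1,l)$ is a failure, and by minimality it has the same set~$U$.

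Let $C_1$ be given by the claim. The set $(C_1\cup D)\setminus\{l,\nt l\}$ lies in $U\setminus\{m\}$, so it contains no circuit. By minimality we must have $D=\nt C_1$. Then $C_1$ is disjoint from $D$, whence $C_1\subseteq C\setminus\{m\}$. This is impossible for two circuits.
\end{proof}

\paragraph{3.2}
Let $\C$ be an elimination system. When neither $\{l\}$ nor $\{\nt l\}$ belongs to $\C$, we denote by $\C/l$ the family of the minimal sets of the form $C\setminus\{l,\nt l\}$ with $C\in\C$. It is considered on the remaining atoms.

\begin{lemma}\label{le:contract}
\textup{(a)} If $\{l\}\in\C$, then no member with two or more literals contains $l$ or $\nt l$.

\noindent If neither $\{l\}$ nor $\{\nt l\}$ belongs to $\C$, then the following holds:

\textup{(b)} $\C/l$ is an elimination system. It contains $C\setminus\{l,\nt l\}$ for every $C\in\C$ that contains $l$ or $\nt l$.

\textup{(c)} If a signed set $S$ contains no member of $\C$, then $S\cup\{l\}$ or $S\cup\{\nt l\}$ is a signed set with the same property.
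\end{lemma}

\begin{proof}
(a) Such a member $D$ cannot contain the member $\{l\}$. If it contained $\nt l$, then (E) would give a member properly contained in $D$.

(b) Two members of $\C/l$ that are not opposite come from two members of $\C$ that are not opposite. Apply (E) to the latter and delete $l,\nt l$ from the result. What remains contains a member of $\C/l$, as required by (E).

For the second statement, suppose that $l\in C$ and $D\setminus\{l,\nt l\}\subsetneq C\setminus\{l\}$ for some $D\in\C$. Since $D\not\subseteq C$, we have $\nt l\in D$. Besides, $D\ne\nt C$ because $D$ meets $C$. So (E) gives a member inside $C\setminus\{l\}$, which is impossible. The case $\nt l\in C$ is symmetric.

(c) We can assume $l,\nt l\notin S$. If the statement fails, there are members $C\subseteq S\cup\{l\}$ and $D\subseteq S\cup\{\nt l\}$, which contain $l$ and $\nt l$ respectively. They are not opposite, since $C$ meets the signed set $S$. So (E) gives a member inside $S$.
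\end{proof}

\begin{lemma}\label{le:support}
If $C,D\in\C$ and the support of $D$ lies in that of $C$, then $D\in\{C,\nt C\}$.
\end{lemma}

\begin{proof}
Let us exclude a proper inclusion of supports by induction on $|D|$. For $|D|=1$ this is Lemma~\ref{le:contract}(a). For $|D|>1$, take $l\in D$. By (a) we can form $\C/l$, and by (b) it would contain a smaller counterexample. Finally, if the supports are equal and $D\notin\{C,\nt C\}$, then (E) produces a member with a smaller support.
\end{proof}

So an elimination system is an oriented matroid as soon as it is closed under negation. Moreover, by Lemma~\ref{le:contract}(c), an oriented matroid without loops is the family of circuits of a unique doctrine, whose models are the truth assignments that contain no circuit. We will identify it with that doctrine.

\begin{theorem}\label{th:om}
For a doctrine whose set of models is closed under negation, the following are equivalent: \textup{(a)} every valuation admits a reasoned decision; \textup{(b)} the doctrine is unquestionable; \textup{(c)} it is an oriented matroid.
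\end{theorem}

\begin{proof}
(b) implies (a) by Proposition~\ref{pr:reasoned}, and (a) implies (c) by Theorem~\ref{th:elim} and Lemma~\ref{le:support}.

Assume (c). For any set $S$ of literals, let $S'$ consist of those that have an argument inside $S$. If $S=\{l\mid v(l)\ge t\}$ then $S'=\{l\mid v'(l)\ge t\}$. So we must prove that $S''=S'$. By adding one literal at a time, it suffices to show that $(S\cup\{l\})'=S'$ for every $S$ and every $l\in S'\setminus S$.

Take a circuit $D\ni\nt l$ with $D\setminus\{\nt l\}\subseteq S$. A new literal $\nt m$ could only come from a circuit $C$ that contains $m$ and $l\ne m$, with $C\setminus\{l,m\}\subseteq S$. If $\nt m\in D$, then $\nt m\in S$. Otherwise, (O1) gives a circuit that contains $m$ and lies in $S\cup\{m\}$. In both cases $\nt m\in S'$.
\end{proof}

\paragraph{3.3}
A neutral doctrine need not be closed under negation, as shown by that of \S\,1.2. To obtain this symmetry we will use some topology. Let $\Delta(\C)$ be the simplicial complex whose faces are the signed sets that contain no member of $\C$, the empty set included. We call a complex \textbf{acyclic} when its reduced rational homology vanishes in all degrees, including $-1$. For the Mayer--Vietoris sequence and the Hopf trace formula we refer to \cite{munkres}.

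\begin{proposition}\label{pr:acyclic}
If $\C$ is an elimination system and $\Delta(\C)$ is not acyclic, then $\C$ is an oriented matroid.
\end{proposition}

\begin{proof}
We use induction on the number of atoms. Given $C\in\C$, we must see that $\nt C\in\C$.

Suppose that $C=\{l\}$ and $\{\nt l\}\notin\C$. No face contains $l$, and by Lemma~\ref{le:contract}(a) no member of $\C$ contains $\nt l$. So $\Delta(\C)$ is a cone with apex $\nt l$, and it is acyclic, against the hypothesis.

Suppose now that $|C|\ge2$ and take $l\in C$. By Lemma~\ref{le:contract}(a,c), $\Delta(\C)$ is the union of the two cones
\[
\{S\mid S\cup\{l\}\in\Delta(\C)\}\qquad\text{and}\qquad\{S\mid S\cup\{\nt l\}\in\Delta(\C)\}.
\]
Their intersection is $\Delta(\C/l)$. The Mayer--Vietoris sequence gives $\widetilde H_i(\Delta(\C))\cong\widetilde H_{i-1}(\Delta(\C/l))$. So $\Delta(\C/l)$ is not acyclic, and by induction $\C/l$ is closed under negation. Since it contains $C\setminus\{l\}$, there is $D\in\C$ with $D\setminus\{l,\nt l\}=\nt C\setminus\{\nt l\}$. Clearly $D\ne C$, so Lemma~\ref{le:support} gives $D=\nt C$.
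\end{proof}

Let us write $Q^+=\{q_x\mid x\in A\}$ and $Q^-=\{\nt q_x\mid x\in A\}$.

\begin{proposition}\label{pr:symmetry}
Every neutral elimination system on $P$ is an oriented matroid. If a neutral elimination system $\C$ on $P\cup Q$ is not an oriented matroid, then exactly one of $Q^+$ and $Q^-$ is a face of $\Delta(\C)$.
\end{proposition}

\begin{proof}
In either case, assume that the system is not an oriented matroid, so that its complex is acyclic. Identify $A$ with the integers modulo $n$, and consider the permutations $\rho(z)=z+1$ and $\sigma(z)=-z$.

The simplices of the barycentric subdivision are the non-empty chains of non-empty faces. A permutation that preserves such a chain preserves each of its terms. So the trace of $\rho$ on the $i$-th chain group of the subdivision is the number $c_i$ of $i$-simplices that it preserves. By acyclicity, the Hopf trace formula reads $\sum_i(-1)^ic_i=1$. Therefore $\rho$ preserves an odd number of chains. Since $\sigma\rho\sigma=\rho^{-1}$, the involution $\sigma$ acts on the set of these chains. So the number of chains preserved by both $\rho$ and $\sigma$ is odd.

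A face preserved by $\rho$ and $\sigma$ cannot contain $p_{xy}$, because the reflection $z\mapsto x+y-z$ turns this literal into its negation. On $P$ we have thus reached a contradiction. On $P\cup Q$ the only possible non-empty invariant faces are $Q^+$ and $Q^-$. Neither contains the other, so exactly one of them is a face.
\end{proof}

\section{Preferences}

\paragraph{4.1}
We now look for the neutral oriented matroids. On any set of atoms we have the \textbf{free} oriented matroid, which has no circuits, and its dual, the \textbf{null} one, where every atom is a loop. On $P$ we also have the graphic oriented matroid $\Tr$ of the complete graph, whose circuits are the directed cycles of length at least three. This is the transitivity doctrine. The circuits of its dual $\St$ are the directed cuts $\{p_{xy}\mid x\in X,\ y\notin X\}$ with $\emptyset\ne X\ne A$. So the models of $\St$ are the strongly connected tournaments.

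\begin{lemma}\label{le:unary}
Consider an oriented matroid on $m\ge3$ atoms $a_1,\dots,a_m$ that is invariant under all their permutations. Either it is null, or it is free, or its circuits are the pairs $\{a_i,\nt a_j\}$ with $i\ne j$, or they are $\{a_1,\dots,a_m\}$ and its negation.
\end{lemma}

\begin{proof}
Assume that its rank $r$ satisfies $0<r<m$. By symmetry, the supports of the circuits are all the sets of $r+1$ atoms. Suppose that a circuit $C$ contains $a_i$ and $\nt a_j$. The transposition of $i$ and $j$ maps $C$ to a different circuit with the same support, hence to $\nt C$. So $C$ has no third literal, and we are in the third case.

Otherwise every circuit has a constant sign. If $r+1<m$, let us eliminate $a_2$ between $\{a_1,\dots,a_{r+1}\}$ and $\{\nt a_2,\dots,\nt a_{r+2}\}$. The resulting circuit has $r+1$ elements, so it contains both $a_1$ and $\nt a_{r+2}$, a contradiction. Therefore $r+1=m$.
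\end{proof}

\begin{lemma}\label{le:fundamental}
Let $\M$ be a neutral oriented matroid on $P$ or $P\cup Q$. Let $B$ be a basis that does not contain the atom of $p_{xy}$ and is invariant under the transposition $\tau$ of $x$ and $y$. Let $C$ be the circuit that contains $p_{xy}$ and has its other atoms in $B$. Then $\tau C=\nt C$. In particular, no literal of $C$ is fixed by $\tau$.
\end{lemma}

\begin{proof}
There is only one circuit that contains $p_{yx}$ and has its other atoms in $B$. Both $\tau C$ and $\nt C$ are of this kind.
\end{proof}

\begin{proposition}\label{pr:four}
A neutral oriented matroid $\M$ on $P$ is null, free, $\Tr$ or $\St$.
\end{proposition}

\begin{proof}
We use induction on $n$. For $A=\{x,y,z\}$, the literals $p_{xy},p_{yz},p_{zx}$ are permuted cyclically by the rotations of $A$. Two of them are interchanged by a transposition of $A$ followed by negation. So Lemma~\ref{le:unary} applies, and its four cases are those of the statement.

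Let $n\ge4$ and fix $w\in A$. Let $W$ consist of the $n-1$ atoms that involve $w$, and put $P_0=P\setminus W$. Suppose first that $P_0$ is dependent in $\M$. By induction, $\M|P_0$ is null or it is one of the versions of $\Tr$ and $\St$ for $A\setminus\{w\}$.

If it is null, then so is $\M$. If it is $\Tr$, then $\M$ has no loops and every directed triangle is a circuit. So its models are rankings. By neutrality they are all the rankings, that is, $\M=\Tr$. The case of $\St$ is impossible. In fact, for a fixed $x\ne w$ the set $\{p_{xy}\mid y\ne x,w\}$ would be a circuit. This contradicts Lemma~\ref{le:unary} for the $n-1$ literals $p_{xy}$ with $y\ne x$, since that lemma allows circuits of constant sign only of size $1$ or $n-1$.

If $P_0$ is dependent in $\M^*$, the same argument shows that $\M^*$ is null or $\Tr$. So $\M$ is free or $\St$.

In the remaining case, $P_0$ is independent in $\M$ and $W$ spans $\M$. Therefore $\binom{n-1}2\le r(P)\le n-1$. This forces $n=4$ and makes $W$ a basis. Write $A=\{x,y,z,w\}$. By Lemma~\ref{le:fundamental} with $B=W$, there is a circuit that does not involve $z$. By neutrality, this contradicts the independence of $P_0$.
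\end{proof}

\paragraph{4.2}
We can now state our first main result.

\begin{theorem}\label{th:pref}
For a neutral doctrine on $P$, with $n\ge3$, the following are equivalent:

\textup{(a)} Every Llull matrix, truncated ballots being allowed, admits a reasoned decision.

\textup{(b)} The doctrine is unquestionable.

\textup{(c)} Its models are all the tournaments, or the rankings, or the strongly connected tournaments.
\end{theorem}

\begin{proof}
(c) implies (b) by Theorem~\ref{th:om}, and (b) implies (a) by Proposition~\ref{pr:reasoned}. Assume (a). By Lemma~\ref{le:ballots} and Theorem~\ref{th:elim}, the circuits form an elimination system. By Proposition~\ref{pr:symmetry} they form an oriented matroid. Since it has no loops, Proposition~\ref{pr:four} gives (c).
\end{proof}

\remark
For any other neutral doctrine, the proof provides a strict ordering of the entries of the Llull matrix that excludes a reasoned decision. So the failure survives small changes in the frequencies of the ballots. It may consist in a tie between two arguments that share their weakest premise, as in \S\,1.2.

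\medskip
Introducing auxiliary propositions does not lead to any new collective preferences:

\begin{corollary}\label{co:aux}
Consider a doctrine on $P$ and finitely many further atoms. Assume that the tournaments that occur in its models form a neutral class that contains a ranking. Give the initial value $0$ to the additional literals. If $v^*(p_{xy})=v'(p_{xy})$ for all $x\ne y$ and all Llull matrices, then either $v^*(p_{xy})=v(p_{xy})$ always holds or $v^*(p_{xy})=s_{xy}$ always holds. So the collective preference is that of simple majority or that of Schulze.
\end{corollary}

\begin{proof}
Those tournaments form a doctrine on $P$, whose circuits are the original circuits with support in $P$. The other circuits contribute $0$ to $v'(p_{xy})$. So both doctrines give the same $v'$ on $P$. The second iterate for the smaller doctrine lies between $v'$ and $v^*$, hence it equals $v'$. By Proposition~\ref{pr:reasoned} and Theorem~\ref{th:pref}, that doctrine is the void one or transitivity. Formula (\ref{eq:step}) then gives $v(p_{xy})$ or $s_{xy}$ respectively.
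\end{proof}

\section{Choiceness}

\paragraph{5.1}
A truth assignment on $P\cup Q$ is a tournament together with a set of chosen options. Given a doctrine, we call a tournament \textbf{admissible} when it occurs in some model. We call the doctrine \textbf{one-sided} when one of $Q^+$ and $Q^-$ is compatible with every admissible tournament while the other is compatible with none. Under such a doctrine, either preferences never force any option to be chosen or they never force any option to be discarded. None of the doctrines of \cite{cms} is one-sided.

The \textbf{top cycle} of a tournament is the least non-empty set whose members are preferred to all the remaining options. The \textbf{bottom cycle} is the top cycle of the reverse tournament. Consider the following four doctrines:
\begin{itemize}
\item[(L1)] The tournament is a ranking, and the chosen options form an initial segment of it.
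\item[(L2)] The same, the segment being neither empty nor the whole of $A$.
\item[(L3)] The top cycle contains a chosen option \emph{and} the bottom cycle contains an unchosen one.
\item[(L4)] The top cycle contains a chosen option \emph{or} the bottom cycle contains an unchosen one.
\end{itemize}
Each of them has a \textbf{mirror image}, obtained by interchanging every $q_x$ with $\nt q_x$. These eight doctrines are different, since each of (L1--L4) admits a ranking with only its first option chosen, but not with only its first option unchosen. In Proposition~\ref{pr:linear} we check that they are oriented matroids, and that the duals of (L1) and (L2) are the mirror images of (L3) and (L4).

We also have nine \textbf{unlinked} doctrines. They combine one of the three doctrines of Theorem~\ref{th:pref} with one of the following conditions on the chosen set: it is arbitrary; it is $\emptyset$ or $A$; it is neither $\emptyset$ nor $A$.

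\begin{theorem}\label{th:choice}
For a neutral doctrine on $P\cup Q$ that is not one-sided, with $n\ge3$, the following are equivalent:

\textup{(a)} Every valuation admits a reasoned decision.

\textup{(b)} The doctrine is unquestionable.

\textup{(c)} It is one of the following seventeen: the nine unlinked doctrines, \textup{(L1--L4)}, and the mirror images of the latter.
\end{theorem}

\paragraph{5.2}
The proof is based on two lemmas.

\begin{lemma}\label{le:onesided}
If the circuits of a neutral doctrine on $P\cup Q$ satisfy \textup{(E)}, then the doctrine is an oriented matroid or it is one-sided.
\end{lemma}

\begin{proof}
Suppose that it is not an oriented matroid. By Proposition~\ref{pr:symmetry}, exactly one of $Q^+$ and $Q^-$ is satisfiable. Let us call it $R$. We must see that $R$ is compatible with every admissible tournament.

The tournaments compatible with $R$ form a neutral doctrine on $P$. Its family of circuits $\C_R$ consists of the minimal sets of the form $C\setminus R$, where $C$ is an original circuit disjoint from $\nt R$. If two such sets are not opposite, then neither are the original circuits, and eliminating between the latter gives a circuit that is again disjoint from $\nt R$. So $\C_R$ satisfies (E). By Proposition~\ref{pr:symmetry}, it is an oriented matroid.

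Let $D\in\C_R$, and write $D=C_1\setminus R$ and $\nt D=C_2\setminus R$ as above. If $C_1$ met $R$, we would have $C_2\ne\nt C_1$. Eliminating a literal of $D$ would then give a member of $\C_R$ whose support is properly contained in that of $D$, against Lemma~\ref{le:support}. So $D=C_1$ is an original circuit. Therefore no admissible tournament contains a member of $\C_R$.
\end{proof}

\begin{lemma}\label{le:linked}
Let $\N$ be a neutral oriented matroid on $P\cup Q$. Assume that $Q$ spans it and that some circuit meets both $P$ and $Q$. Then $\N$ is \textup{(L1)}, \textup{(L2)} or one of their mirror images.
\end{lemma}

\begin{proof}
The atoms of that circuit are not loops, so by neutrality there are no loops. By Lemma~\ref{le:unary}, $\N|Q$ has rank $1$, $n-1$ or $n$. Fix three options $x,y,z$. According to that rank, $\{q_z\}$, $Q\setminus\{q_z\}$ or $Q$ is a basis of $\N$. By Lemma~\ref{le:fundamental}, the corresponding circuit through $p_{xy}$ is $\{p_{xy},\nt q_x,q_y\}$ or $\{p_{xy},q_x,\nt q_y\}$. In particular, the rank is not $1$. After passing to the mirror image if necessary, neutrality ensures that
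\[
C_{ab}=\{p_{ab},\nt q_a,q_b\}
\]
is a circuit for all $a\ne b$. So whatever is preferred to a chosen option is also chosen.

Let us derive transitivity. Put $\Gamma=\{p_{xy},p_{yz},p_{zx}\}$. Eliminate $q_y$ between $C_{xy}$ and $C_{yz}$. If the result contains $q_z$, eliminate this literal by means of $C_{zx}$. We arrive at a circuit $K\subseteq\Gamma\cup\{q_x,\nt q_x\}$, which meets $\Gamma$ because there are no loops. Suppose that it contains $q_x$ or $\nt q_x$. Transposing $y$ and $z$ and then negating preserves $\Gamma$. So it turns $K$ into a circuit $K_1\subseteq\Gamma\cup\{q_x,\nt q_x\}$ that contains the other one of these two literals. We have $K_1\ne\nt K$, since $\nt K$ meets $\nt\Gamma$. A last elimination gives a circuit inside $\Gamma$. So $\Gamma$ is unsatisfiable in any case.

Thus every model is a ranking with an initial segment chosen. The chosen sets that occur are those allowed by $\N|Q$: all of them for rank $n$, and all but $\emptyset$ and $A$ for rank $n-1$. By neutrality, once a segment length occurs for one ranking it occurs for every ranking. So $\N$ is (L1) or (L2).
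\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:choice}]
The seventeen doctrines are oriented matroids, the unlinked ones being direct sums of an oriented matroid on $P$ and another on $Q$. So (c) implies (b) by Theorem~\ref{th:om}, and (b) implies (a) by Proposition~\ref{pr:reasoned}.

Assume (a). By Theorem~\ref{th:elim} and Lemma~\ref{le:onesided}, the doctrine is an oriented matroid $\M$, which has no loops. If no circuit meets both $P$ and $Q$, then it is an unlinked doctrine by Proposition~\ref{pr:four} and Lemma~\ref{le:unary}. So we can assume that
\begin{equation}\label{eq:linked}
r(P)+r(Q)\ne r(P\cup Q).
\end{equation}
The rank formula of (O3) shows that the same holds for $r^*$.

We claim that $P$ is independent in $\M$ or in $\M^*$. Otherwise, Proposition~\ref{pr:four} shows that $\M|P$ is $\Tr$ or $\St$. By the last statement of (O3), $\M^*|P$ is neither null nor equal to $\M|P$. So one of these restrictions is $\Tr$ and the other is its dual $\St$. This gives $r(P)+r^*(P)=|P|$, which contradicts (\ref{eq:linked}) by the rank formula.

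Therefore $Q$ spans $\M$ or $\M^*$. In the first case, Lemma~\ref{le:linked} shows that $\M$ is (L1) or (L2) up to a mirror image. In the second case the same applies to $\M^*$, so that $\M$ is (L3) or (L4) up to a mirror image.
\end{proof}

\section{Goodness and prominence}

\paragraph{6.1}
The goodness doctrine of \cite[\S\,7]{cms} consists of the implications $q_y\land p_{xy}\rightarrow q_x$. It does not include transitivity. Even so, transitivity turns out to be the only way to complete it.

\begin{corollary}
\textup{(L1)} is the only neutral unquestionable doctrine on $P\cup Q$ that entails the goodness implications and allows every subset of $A$ as a chosen set.
\end{corollary}

\begin{proof}
Such a doctrine is not one-sided, so it is one of the seventeen. Every subset is allowed only by (L1), (L4), their mirror images and three unlinked doctrines. Except for (L1), each of them admits a ranking whose chosen set is not an initial segment.
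\end{proof}

Let us read $q_x$ as saying that $x$ is preferred to an additional default option. Then (L1) becomes transitivity for $n+1$ options, and $v^*(q_x)$ and $v^*(\nt q_x)$ are the path scores to and from the default. These are the values used by the goodness method of \cite{cms,approval}.

\paragraph{6.2}
The symmetric prominence doctrine of \cite[\S\,6.3]{cms} consists of the implications $\bigwedge_{y\ne x}p_{xy}\rightarrow q_x$ and $\bigwedge_{y\ne x}p_{yx}\rightarrow\nt q_x$. They also hold in the doctrines of supremacy and comprehensive prominence.

\begin{corollary}\label{co:prominence}
\textup{(L2)} and \textup{(L3)} are the only neutral unquestionable doctrines on $P\cup Q$ that entail these implications and admit a ranking. Neither of them requires the choice to be unique. For the initial values $v(q_x)=v(\nt q_x)=0$ they give
\begin{align}
\textup{(L2):}\quad v^*(q_x)&=\min_{y\ne x}s_{xy},& v^*(\nt q_x)&=\min_{y\ne x}s_{yx};\label{eq:l2}\\
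\textup{(L3):}\quad v^*(q_x)&=\min_{y\ne x}v(p_{xy}),& v^*(\nt q_x)&=\min_{y\ne x}v(p_{yx}).\label{eq:l3}
\end{align}
\end{corollary}

\begin{proof}
Under these implications a ranking is compatible with neither $Q^+$ nor $Q^-$. So the doctrine is not one-sided. Of the seventeen, (L2) and (L3) entail the implications, whereas each of the others admits a ranking with its first option unchosen. Both (L2) and (L3) admit a ranking with its first two options chosen.

Since $v^*=v'$, the value $v^*(q_x)$ is the greatest strength of an argument for $q_x$ made only of preferences. Under (L3), a tournament forces $x$ to be chosen only if its top cycle is $\{x\}$, since any member of the top cycle can be the only chosen option. So such an argument must contain every $p_{xy}$, and these literals suffice. Under (L2), it is an acyclic set of preferences that puts $x$ first in every ranking that extends it. Equivalently, it is acyclic and contains a path from $x$ to each other option. Its strength is at most $\min_y s_{xy}$, and this bound is attained by a spanning tree rooted at $x$ whose links have at least that value. The formulas for $\nt q_x$ follow by negation.
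\end{proof}

\paragraph{6.3}
The values (\ref{eq:l3}) are exactly those of the symmetric prominence method. The values (\ref{eq:l2}) are related to comprehensive prominence. By \cite[\S\,6.4.1]{cms}, the winners of the latter method are the options that minimize
\[
\mu_x=\max_{\emptyset\ne X\subseteq A\setminus\{x\}}\ \min_{a\in X,\ b\notin X}v(p_{ab}).
\]
The refined method of \cite[\S\,6.4.4]{cms} restricts the Llull matrix to these winners and starts again, until the set no longer changes. The \textbf{transitivity winners} are the options $x$ such that $s_{xy}\ge s_{yx}$ for all $y\ne x$. The second statement below was observed experimentally in \cite[\S\,6.4.5]{cms}. Its proof is akin to the description of Schulze's winners by successive Schwartz sets; see \cite{fgn}.

\begin{proposition}
For a complete Llull matrix, the comprehensive prominence winners are the options that maximize $\alpha_x=\min_{y\ne x}s_{xy}$. Every transitivity winner is a refined comprehensive prominence winner.
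\end{proposition}

\begin{proof}
Let $G_t$ be the digraph of the pairs $ab$ with $v(p_{ab})\ge t$. We have $\alpha_x\ge t$ if and only if $x$ reaches every option in $G_t$. This happens if and only if every non-empty $X\subseteq A\setminus\{x\}$ is entered by an arc of $G_t$. Therefore $\alpha_x=\min_X\max_{a\in X,\,b\notin X}v(p_{ba})$, which equals $1-\mu_x$ by completeness. This proves the first statement.

Let $t=\max_x\alpha_x$. The set $Y$ of the maximizers consists of the options that reach all the others in $G_t$. So no arc of $G_t$ enters $Y$. For $x\in Y$ and $y\notin Y$ this gives $s_{xy}\ge t>s_{yx}$. For different $x,y\in Y$, a strongest path from $x$ to $y$ lies in $G_t$ and ends in $Y$, so it stays in $Y$. Thus restricting the matrix to $Y$ preserves the path scores within $Y$ and the set of transitivity winners. The restricted matrix is again complete, so the argument applies to every round.
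\end{proof}

\section{Recapitulation and concluding remarks}

The method of \cite{dp} can be run on any doctrine. We have seen that very few neutral doctrines allow it to run on consistent arguments alone. Among those that speak only of preferences and admit a ranking, one must impose either transitivity or nothing. The same alternative is faced by any rule that meets (R1--R3) on all votes with possibly truncated ballots. Among the doctrines that link preference to choice and are not one-sided, there remain two forms of transitivity, their two duals, and the mirror images of these four.

Let us point out the limits of these results. First, truncated ballots cannot be dispensed with in Theorem~\ref{th:pref}(a), as shown by Proposition~\ref{pr:complete}.

Second, we have required unquestionability for all literals. In Theorem~\ref{th:choice} we have also required it for all initial values. So there is no conflict with the partial forms of unquestionability that are proved in \cite{cms}, which we have not classified.

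Third, there do exist one-sided unquestionable doctrines, and their number grows with $n$. An example is `at most $k$ options are chosen', for $1\le k<n$. Here (\ref{eq:step}) can raise only the literals $\nt q_x$, which belong to no circuit, so that $v''=v'$. The classification of the one-sided case remains open.

\appendix
\section{Appendix: Technical proofs}

We write a vector of $\mathbb R^{P\cup Q}$ as $(f,h)$, where $f_{xy}=-f_{yx}$ corresponds to $p_{xy}$ and $h_x$ corresponds to $q_x$. We put $b_x=\sum_{y\ne x}f_{xy}$.

\begin{proposition}\label{pr:linear}
The doctrines \textup{(L1--L4)} are the oriented matroids of the following subspaces:
\begin{align*}
V_1&=\{f_{xy}=h_x-h_y\ \text{for all }x\ne y\},&V_2&=V_1\cap\{\textstyle\sum_xh_x=0\},\\
V_3&=\{h_x=b_x\ \text{for all }x\},&V_4&=\{b_x-h_x\ \text{does not depend on }x\}.
\end{align*}
The duals of \textup{(L1)} and \textup{(L2)} are the mirror images of \textup{(L3)} and \textup{(L4)} respectively.
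\end{proposition}

\begin{proof}
We use (O4). For $V_1$ and $V_2$ the sign patterns are clearly the models of (L1) and (L2).

For the other two, notice that the sum of $b_x$ is non-negative over the top cycle and non-positive over the bottom cycle. So the sign patterns of $V_3$ satisfy (L3). In $V_4$, write $h_x=b_x-\theta$. If no member of the top cycle is chosen then $\theta>0$, and if every member of the bottom cycle is chosen then $\theta<0$. So the sign patterns of $V_4$ satisfy (L4).

Conversely, fix a tournament and a chosen set. Recall that each member of the top cycle reaches every option, and each member of the bottom cycle is reached from every option. If the bottom cycle has an unchosen member $c$, send one unit of flow along a directed path from each chosen option to $c$. This gives $b_x=1$ for the chosen options and $b_x\le0$ for the others, and we take $\theta=\frac12$. If the top cycle has a chosen member $a$, send one unit from $a$ to each unchosen option. This gives $b_x\ge0$ and $b_x=-1$ respectively, and we take $\theta=-\frac12$. If both conditions hold, we can add the two flows and take $\theta=0$. In each case, adding a small positive flow on every arc gives a vector with the required sign pattern.

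Finally, summing over unordered pairs, we have $\sum f_{xy}(u_x-u_y)=\sum_xb_xu_x$ for any $u\in\mathbb R^A$. So $V_1^\perp$ is defined by $h+b=0$, and $V_2^\perp$ by $h+b$ being constant. Changing the sign of $h$ turns these spaces into $V_3$ and $V_4$.
\end{proof}

\begin{proposition}\label{pr:complete}
Let $n\ge5$ be odd, and consider the neutral doctrine on $P$ that excludes only the regular tournaments, where all options have the same number of victories. It satisfies $v^*=v'$ for every complete Llull matrix, although it is not among those of Theorem~\ref{th:pref}.
\end{proposition}

\begin{proof}
Reversing one arc destroys regularity. So the circuits are exactly the regular tournaments. With the notation of the proof of Theorem~\ref{th:om}, we must see that $S''=S'$ for every level set $S$ of $v$.

Suppose that $S$ involves every atom. If it contains a circuit, then $S'$ contains all the literals. Otherwise $S'=S$, since $C\setminus\{l\}\subseteq S$ then forces $l\notin S$ and hence $\nt l\in S$.

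Suppose now that $S$ misses some atom. By completeness its level is above $\frac12$, so $S$ is a signed set. We have $S'=S$ unless $S=C\setminus\{l\}$ for a circuit $C\ni l$. In that case $S'=S\cup\{\nt l\}$ is a non-regular tournament, and the preceding paragraph gives $S''=S'$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{bck} H.-J. Bandelt, V. Chepoi, K. Knauer, 2018. COMs: complexes of oriented matroids. \textit{J. Combin. Theory Ser. A} 156, 195--237.

\bibitem{bdp} S. Benferhat, D. Dubois, H. Prade, 1993. Argumentative inference in uncertain and inconsistent knowledge bases. \textit{Proc. 9th Conf. on Uncertainty in Artificial Intelligence}. arXiv:1303.1503.

\bibitem{om} A. Bj\"orner, M. Las Vergnas, B. Sturmfels, N. White, G. M. Ziegler, 1999. \textit{Oriented Matroids}, 2nd ed. Cambridge Univ. Press.

\bibitem{dp} R. Camps, X. Mora, L. Saumell, 2010. A general method for deciding about logically constrained issues. arXiv:1007.2534.

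\bibitem{cms} R. Camps, X. Mora, L. Saumell, 2011. Social choice rules driven by propositional logic. arXiv:1109.4335.

\bibitem{approval} R. Camps, X. Mora, L. Saumell, 2014. Choosing by means of approval-preferential voting. The path-revised approval choice. arXiv:1411.1367.

\bibitem{dhp} Y. Ding, W. H. Holliday, E. Pacuit, 2022. An axiomatic characterization of Split Cycle. arXiv:2210.12503.

\bibitem{dpw} G. Dorpalen-Barry, N. Proudfoot, J. Wang, 2022. Equivariant cohomology and conditional oriented matroids. arXiv:2208.04855.

\bibitem{fl} J. Folkman, J. Lawrence, 1978. Oriented matroids. \textit{J. Combin. Theory Ser. B} 25, 199--236.

\bibitem{fgn} S. Fujishige, L. Goto, S. Nakada, 2026. A new method for finding the Schulze winner set. arXiv:2606.02213.

\bibitem{hp} W. H. Holliday, E. Pacuit, 2020. Split Cycle: a new Condorcet consistent voting method independent of clones and immune to spoilers. arXiv:2004.02350.

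\bibitem{kss} J. Kahn, M. Saks, D. Sturtevant, 1984. A topological approach to evasiveness. \textit{Combinatorica} 4, 297--306.

\bibitem{mcg} D. C. McGarvey, 1953. A theorem on the construction of voting paradoxes. \textit{Econometrica} 21, 608--610.

\bibitem{munkres} J. R. Munkres, 1984. \textit{Elements of Algebraic Topology}. Addison-Wesley.

\bibitem{np} K. Nehring, C. Puppe, 2007. The structure of strategy-proof social choice. Part I: General characterization and possibility results on median spaces. \textit{J. Econom. Theory} 135, 269--305.

\bibitem{oliver} R. Oliver, 1975. Fixed-point sets of group actions on finite acyclic complexes. \textit{Comment. Math. Helv.} 50, 155--177.

\bibitem{schulze} M. Schulze, 2011. A new monotonic, clone-independent, reversal symmetric, and Condorcet-consistent single-winner election method. \textit{Soc. Choice Welf.} 36, 267--303.

\end{thebibliography}

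\end{document}
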